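# An exact speed limit for Bayesian adaptive testing with a Gaussian random-walk prior, and its removal by heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive testing with a dynamic item response model, the posterior distribution selects the items and the answers update the posterior. We study when this loop keeps up with a student who does not follow the model. For a Gaussian random-walk system equation, with fixed hyperparameters and the same test format every day, the exact Bayes filter has a maximal upward speed and a maximal downward speed. We determine both, allowing for daily, test and item random effects. Suppose that the true ability increments and the response noise are jointly stationary, ergodic and integrable. The error is then bounded in probability if the true growth rate lies strictly within the limits, and it grows linearly if the rate lies strictly outside them. A system equation with polynomial tails has no such limit. With difficulties chosen near a predictive quantile, and even with unknown hyperparameters in a compact range, it tracks every stationary ergodic process of increments and noise with a finite logarithmic moment. For random walks with unimodal increments, no procedure using a bounded number of items per day can weaken this moment condition on the increments.

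## 1. Introduction

### 1.1. Background

An adaptive test matches each item to the current estimate of the examinee's ability. For a constant ability, the theory is well developed. Owen (1975) gave a Bayesian procedure, and Chang and Ying (2009) proved consistency and asymptotic normality for likelihood-based designs. Slow recovery from early mistakes was studied by Chang and Ying (2008) and Rulison and Loken (2009).

When testing continues for months, ability changes. The usual Bayesian approach gives it a Gaussian state equation, as in Glickman (1999), Martin and Quinn (2002), Ekanadham and Karklin (2017) and Kim et al. (2023). The dynamic item response (DIR) model of Wang, Berger and Burdick (2013) combines such an equation with a growth trend, local dependence and computer-generated items. One of its purposes is to assign reading material on-line. Its authors regard the trend as a soft assumption, which the data can override, and they support this view by simulation.

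The view needs proof, because adaptive selection creates feedback. A poor estimate leads to poorly matched items, and the answers to such items reveal little more than the direction of the error.

Related theory for moving targets concerns other procedures or other observation schemes. Zanetti (2026) proves tracking bounds for Elo ratings when skills and matchup distributions evolve independently of the outcomes. Livieri and Palmari (2026) give local tracking bounds for observation-driven filters. McCulloch and Nahum (2026) study phase transitions in the Bayesian tracking of a diffusing target in two and three dimensions by methods of statistical physics. In delta modulation and quantized control, bounded steps are known to cause slope overload, and step sizes are engineered to expand and contract [Jayant (1970), Gersho (1972), Kostina et al. (2022)]. An exact posterior has no preset step size. We know of no earlier criterion for its stability under adaptive testing when the model is misspecified.

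Several ideas below are borrowed. Our traveling wave is an analogue of the minimal wave in branching systems with selection [Durrett and Remenik (2011), Berestycki, Brunet and Penington (2019)]. The use of the log posterior at the truth as a potential comes from the analysis of probabilistic bisection [Horstein (1963), Burnashev and Zigangirov (1974)]. Heavy tails are a classical way of resolving conflict between prior and data [Dawid (1973), O'Hagan (1979)], and Kitagawa (1987) used them in state equations. We pass from pathwise bounds to stability by the queueing argument of Loynes (1962).

### 1.2. The on-line problem

We address three questions.

- **How fast can the posterior move?** With a Gaussian random-walk prior, fixed hyperparameters and a fixed daily format, its long-run velocity lies in an interval $[c-v_-,\,c+v_+]$, where $c$ is the assumed growth rate. This holds for every sequence of answers, and both ends are attained (Theorem 1).
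- **When does it follow the student?** For stationary, ergodic and integrable increments and noise, the interval is the exact stability region, apart from its endpoints (Theorem 2). The variances, the link and the dependence structure may all be misspecified.
- **Can a Bayesian procedure avoid the limit?** With polynomial tails in the system equation, a logarithmic moment suffices in place of integrability, and the growth rate is unrestricted (Theorem 3). Among random walks with unimodal increments, this covers every walk that any procedure can track from a bounded number of items per day (Theorem 4).

### 1.3. Preview

Section 2 specifies the working model, the selection rule and the actual student. Section 3 states the results, Section 4 gives examples, and Section 5 discusses their scope. Appendices A and B contain the proofs.

## 2. DIR models with adaptive item selection

We consider one student. Sections 2.1 and 2.2 describe the working model, which is used only to compute the posterior.

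### 2.1. The observation equation

On day $t$ the student takes $S$ tests, with $K\ge1$ items in total, at nominal difficulty $a_t$. Given the random effects, the answers are independent, and item $l$ of test $j$ is answered correctly with probability

$$F(\theta_t-a_t+\varphi_t+\eta_{t,j}+\varepsilon_{t,j,l}),\tag{2.1}$$

where $F$ is the logistic distribution function. The daily effects $\varphi_t$, test effects $\eta_{t,j}$ and item deviations $\varepsilon_{t,j,l}$ are three independent families of i.i.d. centered normal variables, except that each day's test effects are conditioned to sum to zero. Any of the three variances may be zero.

Let $\ell_x(\theta_t-a_t)$ be the probability of the pattern $x\in\{0,1\}^K$ after these effects are integrated out. A day is *perfect* if all answers are right, *null* if all are wrong, and *mixed* otherwise. The perfect and null likelihoods are $\ell_+(y)$ and $\ell_-(y)=\ell_+(-y)$.

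### 2.2. The system equation

The DIR system equation is

$$\theta_t=\theta_{t-1}+c(1-\rho\theta_{t-1})\Delta_t^++w_t,\qquad w_t\sim\mathcal N(0,\omega^2\Delta_t),\tag{2.2}$$

with a normal prior for $\theta_0$. Here $\Delta_t$ is the time lapse and $\Delta_t^+$ is its truncation at a fixed level.

The *Gaussian random-walk model* is the case $\rho=0$, $\Delta_t=\Delta_t^+=1$, in which $c$, $\omega>0$, the three observation variances and the daily format are fixed.

### 2.3. Item selection

Let $f_t$ be the density of $\theta_t$ given the answers before day $t$, and let $p_t$ be its density after that day. Both are computed by Bayes' formula with the difficulties treated as given. We write $f_t(I)$ for the mass of an interval $I$.

The difficulty $a_t$ is the unique solution of

$$\int\psi(\theta-a_t)f_t(\theta)\,d\theta=0.\tag{2.3}$$

Either $\psi(y)=y-y_0$, or $\psi$ is bounded, nondecreasing and takes both signs. This covers selection by the predictive mean, by a predictive quantile, and by a target success rate.

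We call a selection rule *central* if there are $\kappa>0$ and $b\ge0$ such that, always,

$$f_t(-\infty,a_t+b]\ge\kappa,\qquad f_t[a_t-b,\infty)\ge\kappa.\tag{2.4}$$

For bounded $\psi$, this follows from (2.3) on choosing $b$ with $\psi(-b)<0<\psi(b)$. For linear $\psi$, it holds with $\kappa=1/e$ and $b=|y_0|$ whenever $f_t$ is log-concave [Lovász and Vempala (2007), Lemma 5.4]. This is so in the Gaussian random-walk model. Centrality persists if the student may alter the difficulty by a bounded amount.

### 2.4. The actual student

Let $\theta_t^*$ be the true ability, with the origin chosen so that $\theta_0^*=0$. Put

$$J_t=\theta_t^*-\theta_{t-1}^*,\qquad e_t=\theta_t^*-a_t.$$

We assume only that there are noise levels $Z_t\in[0,\infty)$ such that

$$\text{day $t$ is perfect if } e_t>Z_t,\qquad \text{day $t$ is null if } e_t<-Z_t.\tag{2.5}$$

If item $l$ is answered correctly exactly when $\theta_t^*+\zeta_{t,l}>a_t$, then $Z_t=\max_l|\zeta_{t,l}|$ will do. This includes (2.1), other distribution functions as links, and arbitrary dependence within a day. It excludes a guessing floor.

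The procedure *tracks* the student if the sequence $(e_t)$ is bounded in probability.

## 3. On-line inference for DIR models

### 3.1. The two speeds

Consider the Gaussian random-walk model. Let $k$ be the $\mathcal N(0,\omega^2)$ density, and put $Qf=k*(\ell_+f)$.

**Proposition 1.** *The limit $h(y)=\lim_{j\to\infty} Q^j1(y)/Q^j1(0)$ exists and is positive and log-concave. For every $\lambda>0$, the formula $\pi_\lambda(y)\propto e^{-\lambda y}h(y)$ defines a probability density, and*

$$Q\pi_\lambda=e^{-\lambda^2\omega^2/2}\,\pi_\lambda(\cdot-\lambda\omega^2).\tag{3.1}$$

*Each of the equations $\int\psi(\pm y)\pi_\lambda(y)\,dy=0$ has a unique root $\lambda_\pm>0$.*

Define $v_\pm=\omega^2\lambda_\pm$. By (3.1), a run of perfect days moves the density $\pi_{\lambda_+}$ rigidly, at speed $v_+$ relative to the assumed trend. Integrating (3.1) gives

$$v_\pm=\omega\sqrt{2\log(1/q_\pm)},\qquad q_\pm=\int\ell_+\pi_{\lambda_\pm}.\tag{3.2}$$

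Thus $q_+$ is the predictive probability of a perfect day under this traveling wave.

### 3.2. Gaussian system equations

**Theorem 1.** *Consider the Gaussian random-walk model with rule (2.3). The following hold for every sequence of answers, with constants that do not depend on the answers.*

*(a) For $t\ge2$,*

$$(c-v_-)t-C\log t\le a_t\le(c+v_+)t+C\log t.$$

*(b) Let $\epsilon>0$. If days $u,\dots,t-1$ are perfect, then*

$$a_t-a_u\ge(c+v_+-\epsilon)(t-u)-C_\epsilon.$$

*If they are null, then $a_t-a_u\le(c-v_-+\epsilon)(t-u)+C_\epsilon$.*

*(c) For all $t$, $|a_{t+1}-a_t|\le C$ and $\int(\theta-a_t)^2f_t(\theta)\,d\theta\le C$.*

By (c), the predictive mean stays within a bounded distance of $a_t$. Moreover, the predictive variance remains bounded however large the true error becomes.

**Theorem 2.** *In the setting of Theorem 1, assume (2.5). Let $(J_t,Z_t)$ be stationary, ergodic and integrable, and put $\mu=EJ_1$.*

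*(a) If $c-v_-<\mu<c+v_+$, the procedure tracks the student. If, in addition, the pairs $(J_t,Z_t)$ are i.i.d. with all moments finite, then $\sup_tE|e_t|^n<\infty$ for all $n$.*

*(b) If $\mu>c+v_+$, then almost surely all but finitely many days are perfect, and $e_t/t\to\mu-c-v_+$. If $\mu<c-v_-$, then almost surely all but finitely many days are null, and $e_t/t\to\mu-c+v_-$.*

*(c) If the $J_t$ are i.i.d. with finite positive variance, the procedure tracks the student if and only if $c-v_-<\mu<c+v_+$.*

Learning a positive growth rate does not remove the downward obstruction, and taking $\rho>0$ makes both obstructions stronger.

**Proposition 2.** *Consider (2.1) and (2.2) with fixed variances, a fixed daily format and a central rule. The following hold uniformly over sequences of answers.*

*(a) If $\rho=0$, the lapses are bounded and $c$ has any proper prior on $(0,\infty)$, then $a_t\ge-Ct$.*

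*(b) If $c$ is fixed, $0<c\rho<1$ and $\Delta_t=\Delta_t^+=1$, then $|a_t|\le C$.*

### 3.3. Heavy-tailed system equations

We now allow unknown hyperparameters with a proper prior, updated on-line with the ability. Call the working model *heavy-tailed* if two conditions hold.

- **(H1)** There are $\alpha>1$ and $A\ge1$ with the following property. For $t\ge2$, given the hyperparameters and the past, the density of $\theta_t-\theta_{t-1}$ at $w$ lies between $A^{-1}(1+|w|)^{-\alpha}$ and $A(1+|w|)^{-\alpha}$. The density of $\theta_1$ given the hyperparameters obeys the same bounds.
- **(H2)** The observation equation is (2.1), with between 1 and $K$ items each day in prescribed formats. The prior for its three variances has bounded support.

For example, take $\rho=0$ in (2.2), and let $w_t$ be $\omega\sqrt{\Delta_t}$ times a Student variable with fixed degrees of freedom. The lapses may vary in a compact subset of $(0,\infty)$, and $(c,\omega)$ may have any prior on a compact subset of $\mathbb R\times(0,\infty)$. A nonlinear growth term is also allowed if it is bounded.

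**Theorem 3.** *Consider a heavy-tailed model with a central rule, and assume (2.5). Put $\xi_t=\log(2+|J_t|+Z_t)$. There are constants $C,\gamma_0>0$, depending only on the working model, $\kappa$ and $b$, such that for every trajectory, every $t$ and every $r\ge1$,*

$$\log(1+|e_t|)\le C\{r+W_t(r)\},\qquad W_t(r)=\max_{1\le s\le t+1}\sum_{u=s}^t\bigl(\xi_u1\{\xi_u>r\}-\gamma_0\bigr).\tag{3.3}$$

*Consequently, the procedure tracks the student whenever $(J_t,Z_t)$ is stationary and ergodic with $E\xi_1<\infty$. If the pairs are i.i.d. with all moments finite, then $\sup_tE|e_t|^n<\infty$ for all $n$, whatever the growth rate.*

The true increments need not have a mean, and their tails may be much heavier than those of the prior. The logarithmic moment cannot be dropped.

**Theorem 4.** *Let the $J_t$ be i.i.d. and unimodal, with $E\log(1+|J_1|)=\infty$. Consider any adaptive, possibly randomized, procedure that collects at most $K$ binary answers per day. Suppose that each answer is a function of the current ability, the item and noise independent of the increments. Then every estimator $\hat\theta_t$ based on days $1,\dots,t$ satisfies $|\hat\theta_t-\theta_t^*|\to\infty$ in probability.*

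## 4. Examples

### 4.1. One item per day

Let $K=1$, and select each item to have predicted success probability $p$, so that $\psi=\ell_+-p$. Then $q_+=p$ and $q_-=1-p$. Whatever the random-effect variances,

$$v_+=\omega\sqrt{2\log(1/p)},\qquad v_-=\omega\sqrt{2\log\{1/(1-p)\}}.$$

Take $p=0.75$ and $\omega=0.0612$, the value of $\omega$ estimated by Wang, Berger and Burdick (2013). Then $v_+\approx0.046$ and $v_-\approx0.102$ logits per day. For growth close to the assumed trend, Theorem 2 is therefore a guarantee of stability.

The limit matters after a large misplacement. Suppose that $c=0$, the noise is bounded, and $\theta_t^*=D$ for all $t\ge1$, with $D$ large. By Theorem 1, the Gaussian filter needs $(1+o(1))D/v_+$ days to come within a bounded distance of the student. By (3.3), a heavy-tailed filter needs $O(\log D)$ days.

### 4.2. The effect of local dependence

**Proposition 3.** *In the Gaussian random-walk model, suppose that $\psi<0$ on $(-\infty,y_0)$ and $\psi>0$ on $(y_0,\infty)$. As $\omega\to0$,*

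$$v_\pm/\omega\to\sqrt{2\log\{1/\ell_\pm(y_0)\}}.$$

Without random effects, $\ell_+(y_0)=F(y_0)^K$, so the limit is proportional to $\sqrt K$. With only a daily effect, of standard deviation $\sigma>0$, we have $\ell_+(y_0)=E[F(y_0+\varphi)^K]$. Now $F(z)^K\ge e^{-1}$ for $z\ge\log K$, while $F(z)^K\le\exp(-K^\epsilon/2)$ for $z\le(1-\epsilon)\log K$ and $0<\epsilon<1$. Hence

$$\log\{1/\ell_+(y_0)\}\sim\frac{(\log K)^2}{2\sigma^2}\qquad(K\to\infty),$$

and the limit in Proposition 3 is asymptotic to $\sigma^{-1}\log K$. Modeling a daily effect thus reduces the benefit of longer tests from order $\sqrt K$ to order $\log K$.

### 4.3. The cost of heavy tails

Replace the normal innovation in the Gaussian random-walk model by a mixture that gives weight $\epsilon\in(0,1)$ to a Student distribution. Theorem 3 applies for every such $\epsilon$. For any record of $t$ days, with given difficulties, the new marginal likelihood is at least $(1-\epsilon)^t$ times the old one. On that record, the loss in average logarithmic score is therefore at most $-\log(1-\epsilon)$ per day.

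## 5. Conclusions and generalizations

In the Gaussian random-walk model, adaptively collected data override the assumed trend within a definite range and fail to do so beyond it. The posterior variance does not reveal the size of the failure, although the run of perfect or null days shows that one has occurred. A small polynomial tail in the system equation removes the restriction.

Our results concern exact posteriors, and we have not optimized the constants in the error bounds. Open questions include the exact Gaussian threshold for irregular schedules or unknown hyperparameters, the effect of guessing, and multidimensional abilities.

## Appendix A: The Gaussian model

Constants $C$ may change from line to line and never depend on the answers. In Sections A.1–A.5, we subtract $ct$ and rescale, so that $c=0$, $\omega=1$ and $v_\pm=\lambda_\pm$. Reflection of the ability scale exchanges right and wrong answers and replaces $\psi(y)$ by $-\psi(-y)$. Every one-sided statement therefore has a mirror image, which we use freely.

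### A.1. Likelihood ratio order

For nonnegative functions, write $f\preceq g$ if $f(y)g(x)\le f(x)g(y)$ whenever $x<y$. For positive functions this says that $g/f$ is nondecreasing, and the relation is transitive. We use the following standard facts [Karlin (1968)].

- If $f\preceq g$ and $\tilde f\preceq\tilde g$, then $f\tilde f\preceq g\tilde g$.
- Convolution with a normal density preserves $\preceq$.
- If $g$ is positive and log-concave and $d\ge0$, then $g\preceq g(\cdot-d)$.
- If $f\preceq g$ are densities, then $\int\chi f\le\int\chi g$ for nondecreasing $\chi$. In particular, the solutions of (2.3) are ordered.

Products and marginals of log-concave functions are log-concave [Prékopa (1973)]. Hence the positive smooth functions $\ell_x$, $f_t$ and $p_t$ are log-concave.

**Lemma 1.** *For every pattern $x$, we have $\ell_-\preceq\ell_x\preceq\ell_+$.*

*Proof.* Put $G(z)=EF(z+\varepsilon)$. Suppose that $x$ has $n_j$ right answers among the $K_j$ items of test $j$, and put $r_{j,x}=G^{n_j}(1-G)^{K_j-n_j}$. This function is log-concave, and $r_{j,+}/r_{j,x}$ is nondecreasing. Let $V_1,\dots,V_S$ be i.i.d. centered normal with the test-effect variance, and define

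$$m_x(u)=E\Bigl[\prod_jr_{j,x}(V_j)\Bigm|\bar V=u\Bigr].$$

Let $V_j'$ be independent, with densities proportional to $r_{j,x}$ times that of $V_j$. Then

$$\frac{m_+(u)}{m_x(u)}=E\Bigl[\prod_j\frac{r_{j,+}}{r_{j,x}}(V_j')\Bigm|\bar V'=u\Bigr].$$

Efron (1965) proved that, for independent variables with log-concave densities, the conditional expectation of a coordinatewise nondecreasing function is nondecreasing in their sum. Thus $m_x\preceq m_+$. This is immediate if there are no test effects. Convolution with the law of the daily effect gives $\ell_x\preceq\ell_+$, and reflection gives the other inequality. ∎

By (2.4), perfect and null days each have predictive probability at least $\kappa'=\kappa\ell_+(-b)$. Lemma 1 therefore gives

$$\int\chi p_t\le\frac1{\kappa'}\int\chi f_t\qquad\text{for every monotone }\chi\ge0.\tag{A.1}$$

This does not require log-concavity of $f_t$.

**Lemma 2.** *There is $\beta>0$ such that, if day $t$ is not perfect, then $(\log p_t)'\le-2\beta$ on $[a_t+C,\infty)$. If day $t$ is not null, then $(\log p_t)'\ge2\beta$ on $(-\infty,a_t-C]$. Also, $\ell_+(y)\le Ce^{\beta y}$.*

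*Proof.* If $x$ is not perfect, then $\ell_x$ is log-concave and vanishes at $+\infty$. So $(\log\ell_x)'\le-3\beta$ on $[C,\infty)$, for a $\beta>0$ common to the finitely many patterns.

If $(\log f_t)'(a_t+b+y)>\beta$ for some $y>0$, log-concavity gives

$$\kappa\le f_t(-\infty,a_t+b]\le e^{-\beta y}f_t(-\infty,a_t+b+y]\le e^{-\beta y}.$$

Hence $(\log f_t)'\le\beta$ on $[a_t+C,\infty)$. Adding the two slopes proves the first claim. The others follow by reflection. ∎

### A.2. Proof of Proposition 1

The functions $Q^j1$ are positive, nondecreasing and log-concave, and they decrease with $j$. Put $h_j=Q^j1/Q^j1(0)$. Since $1\preceq Q1$, we have $h_j\preceq h_{j+1}$. Thus $h_j(y)$ increases with $j$ for $y\ge0$ and decreases with $j$ for $y\le0$. Also,

$$Qh_j=r_jh_{j+1},\qquad r_j=Qh_j(0)\le1.$$

It follows that $h_j(1)\int_1^\infty k\ell_+\le1$. Log-concavity then gives $h_j(y)\le C^{\max(1,y)}$. In the other direction, $h_{j+1}\ge Qh_j\ge Q1_{[0,\infty)}>0$. So $h$ exists, is positive, nondecreasing and log-concave, and satisfies $Qh=rh$ for some $r\le1$.

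Let $s\ge0$ be the limiting slope of $\log h$ at $+\infty$. By dominated convergence,

$$r=\int k(u)\,\ell_+(y+u)\frac{h(y+u)}{h(y)}\,du\longrightarrow e^{s^2/2}\qquad(y\to\infty).$$

Therefore $r=1$ and $s=0$.

Induction with $\ell_+(y)\le Ce^{\beta y}$ gives $h_j(y)\le C_je^{j\beta y}$. Since $h\le h_j$ on $(-\infty,0]$, the function $h$ decays faster than every exponential at $-\infty$. Hence $\pi_\lambda$ is a density with exponentially bounded tails, and dominated convergence gives

$$\int\psi(y)e^{-\lambda y}h_j(y)\,dy\longrightarrow\int\psi(y)e^{-\lambda y}h(y)\,dy.\tag{A.2}$$

Put $Q_\lambda f=(Qf)(\cdot+\lambda)$. Completing the square shows that

$$Q_\lambda(e^{-\lambda\cdot}g)=e^{-\lambda^2/2}e^{-\lambda\cdot}Qg.\tag{A.3}$$

With $g=h$, this is (3.1).

Finally, put $\Psi(\lambda)=\int\psi\pi_\lambda$. Then $\Psi'(\lambda)=-\operatorname{Cov}_{\pi_\lambda}(\psi(Y),Y)<0$. The family $\pi_\lambda$ is stochastically decreasing. Its mass escapes to $+\infty$ as $\lambda\downarrow0$, because $\int h=\infty$. It escapes to $-\infty$ as $\lambda\to\infty$, because $h>0$. So $\Psi$ changes sign exactly once. ∎

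### A.3. Two comparisons

**Lemma 3.** *Let $\lambda>0$ and $d\ge0$. Suppose that $e^{\lambda y}f_u(y)$ is nonincreasing on $[z-d,\infty)$, and that $a_{u+i}\le z+\lambda i$ for $0\le i<n$. Then, whatever the answers,*

$$f_{u+n}(\cdot+z+\lambda n)\preceq g$$

*for a density $g\le\pi_\lambda/\pi_\lambda[-d,\infty)$.*

*Proof.* Put $g_0=\pi_\lambda1_{[-d,\infty)}$. Since $h$ is nondecreasing, $f_u(\cdot+z)\preceq g_0$. In coordinates centered at $z+\lambda i$, the likelihood on day $u+i$ is $\ell_x(\cdot+d_i)$ with $d_i\ge0$. By Lemma 1 and log-concavity, it is $\preceq\ell_+$. Induction gives $f_{u+n}(\cdot+z+\lambda n)\preceq Q_\lambda^ng_0$.

With $q=e^{-\lambda^2/2}$, (3.1) gives $Q_\lambda^ng_0\le q^n\pi_\lambda$. Moreover, $\int Q_\lambda^nf=\int s_nf$, where $s_0=1$ and

$$s_{n+1}(y)=\ell_+(y)\int k(x+\lambda-y)s_n(x)\,dx.$$

Each $s_n$ is nondecreasing, and $\int s_n\pi_\lambda=q^n$. Nondecreasing functions of one variable are nonnegatively correlated, so $\int s_ng_0\ge q^n\pi_\lambda[-d,\infty)$. Take $g$ to be the normalization of $Q_\lambda^ng_0$. ∎

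**Lemma 4.** *Let $0<\lambda<\lambda_+$. If days $u,\dots,t-1$ are perfect, then $a_t-a_u\ge\lambda(t-u)-C_\lambda$.*

*Proof.* By Lemma 2, after any perfect day $s$,

$$f_{s+1}\succeq g(\cdot-a_s),\qquad g=k*\bigl(e^{2\beta\cdot}1_{(-\infty,-C]}\bigr).\tag{A.4}$$

The function $g$ is positive and log-concave, and $g_1(y)=e^{\lambda y}g(y+\lambda)$ is integrable. We first find $n$ such that

$$\int\psi\,Q_\lambda^n[g(\cdot+\lambda)]>0.\tag{A.5}$$

Since $\Psi(\lambda)>0$, (A.2) provides $j>\lambda/\beta$ with $\int\psi e^{-\lambda\cdot}Q^j1>0$. As $i\to\infty$, the functions $\sqrt{2\pi i}\,k^{*i}*g_1$ converge boundedly to the constant $\int g_1$. Hence, for some $i$,

$$\int\psi e^{-\lambda\cdot}Q^j(k^{*i}*g_1)>0.$$

Because $\ell_+\succeq1$, we have $Q^{i+j}g_1\succeq Q^j(k^{*i}*g_1)$. Together with (A.3), this proves (A.5) for $n=i+j$.

Now let $t\ge u+n+1$. We claim that $a_t-a_s>\lambda(t-s)$ for some $s\in[t-n-1,t-1]$. Otherwise, $a_s\ge a_t-\lambda(t-s)$ throughout this range. Use coordinates centered on the line $s\mapsto a_t-\lambda(t-s)$. By (A.4), the density on day $t-n$ is then $\succeq g(\cdot+\lambda)$, and each of the next $n$ likelihoods is $\succeq\ell_+$. Thus

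$$f_t(\cdot+a_t)\succeq Q_\lambda^n[g(\cdot+\lambda)],$$

and (A.5) contradicts (2.3).

Apply the claim repeatedly until reaching an index $s\in[u,u+n]$. This gives $a_t-a_s\ge\lambda(t-s)$. If $s>u$, then (A.4) and $\ell_+\succeq1$ give $f_s\succeq(k^{*(s-u-1)}*g)(\cdot-a_u)$. So $a_s\ge a_u-C_\lambda$, which completes the proof. ∎

### A.4. Proof of Theorem 1

Part (b) is Lemma 4 and its mirror image.

**Part (a).** Fix $t\ge2$ and put $\lambda=\lambda_++1/t$, so that $\Psi(\lambda)\le-1/(Ct)$. Since $f_1$ is normal, there is $y_1\ge a_1$, independent of $t$, such that $e^{\lambda y}f_1(y)$ decreases on $[y_1,\infty)$. For $d\ge0$, put $\delta=\pi_\lambda(-\infty,-d)$. Then $\delta\le Ce^{-d}$, uniformly in $t$.

If $g\le\pi_\lambda/(1-\delta)$ is a density, then $\pi_\lambda-(1-\delta)g$ lies between $0$ and $\pi_\lambda$ and has mass $\delta$. By the Cauchy–Schwarz inequality,

$$(1-\delta)\int\psi g\le\Psi(\lambda)+C\sqrt\delta.$$

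This is negative when $d$ is a sufficiently large multiple of $\log t$. Take $z=y_1+d$. Lemma 3 with $u=1$, together with (2.3), now shows by induction that $a_{1+n}\le z+\lambda n$ for every $n$. Setting $n=t-1$ gives the upper bound, and reflection gives the lower bound.

**Part (c).** Put $m_t=\max f_t\le1$. We show that a lower bound on $m_t$ suffices, and then prove one.

*Step 1: consequences of $m_t\ge m>0$.* Let $x_t$ be the mode. If $f_t(x)=m_te^{-s}$ with $s>0$, integration between $x_t$ and $x$ gives, by log-concavity,

$$m_t|x-x_t|\le s/(1-e^{-s})\le1+s.$$

Thus $f_t(x)\le m_te^{1-m_t|x-x_t|}$. By (2.4), $|a_t-x_t|\le C_m$. Consequently,

$$f_t(a_t+y)\le C_me^{-m|y|},\qquad(\log f_t)'\le-m/2\ \text{ on }[a_t+C_m,\infty).\tag{A.6}$$

By (A.1), the tails of $p_t$ about $a_t$ are uniformly exponentially small, and hence so are those of $f_{t+1}$. Applying (2.4) on day $t+1$ gives $|a_{t+1}-a_t|\le C_m$.

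*Step 2: wide densities do not spread.* Define

$$R_t=\beta^{-1}\log\int e^{\beta\theta}f_t,\qquad L_t=-\beta^{-1}\log\int e^{-\beta\theta}f_t.$$

These are finite because $f_t$ is bounded by a multiple of a normal density. Markov's inequality puts half the mass of $f_t$ in $[L_t-C,R_t+C]$, so

$$m_t\ge1/\{2(R_t-L_t)+C\}.\tag{A.7}$$

By (A.1) and Lemma 2, there is $C_0$ with the following properties.

- Always, $R_{t+1}\le R_t+C_0$ and $L_{t+1}\ge L_t-C_0$.
- If day $t$ is not perfect, then $R_{t+1}\le a_t+C_0$.
- If day $t$ is not null, then $L_{t+1}\ge a_t-C_0$.

By (2.4), $f_t[a_t-b+\kappa/(2m_t),\infty)\ge\kappa/2$, and similarly on the left. We may therefore choose $m_*\in(0,m_1]$ so that $m_t<m_*$ implies $R_t\ge a_t+2C_0$ and $L_t\le a_t-2C_0$. Call such a day *wide*. On a wide day, one of $R_t,L_t$ moves inward by at least $C_0$, and the other moves outward by at most $C_0$. Hence

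$$R_{t+1}-L_{t+1}\le R_t-L_t\qquad\text{on wide days}.\tag{A.8}$$

*Step 3: runs.* Suppose that day $u$ is not wide and that days $u,\dots,s-1$ are perfect. Fix $0<\lambda<\min(m_*/2,\lambda_+)$. By Lemma 4, $a_i\le a_s-\lambda(s-i)+C$ for $u\le i\le s$. In view of (A.6), Lemma 3 applies with $d=0$ and $z=a_s+C'-\lambda(s-u)$, for a large constant $C'$. It gives

$$f_s[a_s+C'+y,\infty)\le C\pi_\lambda[y,\infty).$$

For a fixed large $y$, the right side is at most $\kappa/2$. By (2.4), an interval of fixed length then has mass at least $\kappa/2$. So $m_s\ge m'$ for a constant $m'>0$. The same holds for null runs.

*Step 4: conclusion.* Let day $t$ be wide, and let $u<t$ be the last earlier day that is not wide. Let $s\in[u,t]$ be maximal such that days $u,\dots,s-1$ are all perfect or all null. If $s=t$, Step 3 bounds $m_t$ below. Suppose then that $s<t$.

If $s=u$, day $u$ is mixed, and $R_{s+1}-L_{s+1}\le2C_0$. If $s>u$, we may suppose that day $s-1$ is perfect and day $s$ is not. Then

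$$R_{s+1}-L_{s+1}\le a_s-a_{s-1}+3C_0\le C,$$

by Steps 3 and 1. In both cases, (A.8) gives $R_t-L_t\le C$, and (A.7) bounds $m_t$ below. Step 1 now yields (c). ∎

### A.5. Proof of Theorem 2

(a) Choose $\lambda$ with $\max(\mu,0)<\lambda<v_+$. Let $s$ be the last day before $t$ that is not perfect. By (2.5), $a_s\ge\theta_s^*-Z_s$. By Theorem 1(b) and (c), $a_t\ge a_s+\lambda(t-s)-C$. If there is no such day, both inequalities hold with $s=0$ and $a_0=Z_0=0$. Therefore

$$e_t\le C+\max_{0\le s<t}\Bigl\{Z_s+\sum_{u=s+1}^t(J_u-\lambda)\Bigr\}.$$

Take a two-sided version of the stationary sequence, and put $Y_j=Z_{-j}+\sum_{u=-j+1}^0(J_u-\mu)$. The maximum above is stochastically smaller than $\sup_{j\ge1}\{Y_j-(\lambda-\mu)j\}$. This is finite almost surely, by the ergodic theorem.

In the i.i.d. case with all moments, $E|Y_j|^N\le C_Nj^{N/2}$ for $N\ge2$. So, for $N\ge n$,

$$E\{Y_j-(\lambda-\mu)j\}_+^n\le Cj^{n-N/2},$$

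which is summable when $N>2n+2$. Reflection gives the same bounds for $-e_t$.

(b) If $\mu>v_+$, Theorem 1(a) gives $\liminf e_t/t\ge\mu-v_+>0$ almost surely. Since $Z_t/t\to0$, all late days are perfect. Theorem 1(a) and (b) then give $a_t/t\to v_+$. The other case is symmetric.

(c) Only the endpoints remain. If $\mu=v_+$, then $e_t\ge\sum_{u\le t}(J_u-\mu)-C\log t$. The central limit theorem gives $\liminf\Pr(e_t>t^{1/3})\ge1/2$. The case $\mu=-v_-$ is symmetric. ∎

### A.6. Proofs of Propositions 2 and 3

We return to the original scale.

*Proof of Proposition 2.* Put $M_t^\pm=\int e^{\pm\theta}f_t$. By (2.4), $\kappa e^{\pm a_t-b}\le M_t^\pm$. In case (a), positivity of $c$ and (A.1) give $M_{t+1}^-\le CM_t^-$. In case (b), Jensen's inequality and (A.1) give $M_{t+1}^\pm\le C(M_t^\pm)^{1-c\rho}$, so both sequences are bounded. ∎

*Proof of Proposition 3.* Let $Y,Y'$ be independent with density $\pi_{\lambda_+}$. This density is log-concave and satisfies (2.3) at difficulty zero, so it satisfies (2.4). Hence $q_+\ge\kappa'$, and $v_+\to0$ by (3.2). Comparing means in (3.1) gives

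$$\tfrac12E\bigl[(Y-Y')\{\ell_+(Y)-\ell_+(Y')\}\bigr]=\operatorname{Cov}(Y,\ell_+(Y))=q_+v_+\to0.$$

The integrand is nonnegative, and $\ell_+$ is strictly increasing. Restrict the expectation to $\{Y>b+1,\,Y'\le b\}$ and to its mirror image. By (2.4), this shows that $E[|Y|;|Y|>b+1]\to0$. So the laws of $Y$ are tight and uniformly integrable as $\omega\to0$.

By Fatou's lemma, every weak limit is a point mass. Since $E\psi(Y)=0$, the point is $y_0$. Thus $q_+\to\ell_+(y_0)$. Reflection gives $q_-\to\ell_-(y_0)$, and (3.2) finishes the proof. ∎

## Appendix B: The heavy-tailed model

### B.1. Basic bounds

Integrate out the hyperparameters and the earlier abilities. Then

$$p_t(\theta)\propto f_t(\theta)\bar\ell_t(\theta-a_t),\qquad f_{t+1}(\theta')=\int\bar k_t(\theta'\mid\theta)\,p_t(\theta)\,d\theta.$$

Here $\bar k_t$ is an average of the transition densities in (H1), so it obeys the same bounds. Likewise, $\bar\ell_t$ is an average of likelihoods allowed by (H2). From $F(z)\le e^z$ and the bounds on $K$ and the variances, we obtain the following statements and their mirror images.

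- On every day, $\bar\ell_t(y)\ge1/C$ for $|y|\le1$.
- On a day that is not null, $\bar\ell_t(y)\le Ce^y$.
- On a perfect day, $\bar\ell_t(y)\ge1-Ce^{-y}$, and $\bar\ell_t(y)\ge1/C$ for $y\ge-b$.

By (2.4), the predictive probabilities of a perfect day and of a null day both lie in $[\kappa',1-\kappa']$, for some $\kappa'>0$.

Condition (H1) gives $f_t\le A$ and

$$f_t(x)\le A^2(1+|x-y|)^\alpha f_t(y).\tag{B.1}$$

Define $H_t(x)=\log\{A/f_t(x)\}\ge0$. By (B.1), moving $x$ a distance $d$ changes $H_t(x)$ by at most $C\log(2+d)$.

The observed pattern and the event $|\theta_t-a_t|\le1$ have joint predictive probability at least $f_t(a_t)/C$. This has two consequences. First, $f_{t+1}(a_t)\ge f_t(a_t)/C$, so that

$$H_{t+1}(x)\le H_t(x)+C\log(2+|x-a_t|).\tag{B.2}$$

Second, on a day that is not null,

$$p_t(a_t+y)\le C(1+|y|)^\alpha e^y.\tag{B.3}$$

### B.2. Three lemmas

Given $M>0$, say that a point $x$ *agrees* with day $u$ if either the day is perfect and $a_u\le x-M$, or the day is null and $a_u\ge x+M$.

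**Lemma 5.** *There are $M,\gamma>0$ such that, if $x$ agrees with days $s,\dots,t-1$, then*

$$H_t(x)\le H_s(x)-\gamma(t-s)+C.$$

*Proof.* Choose $\epsilon>0$ with $e^\gamma:=(1-\epsilon)^3/(1-\kappa')>1$. By (H1), there is $\Lambda$ such that, always,

$$\int e^{-|\theta'-\theta|/\Lambda}\,\bar k_u(\theta'\mid\theta)\,d\theta'\ge1-\epsilon.$$

Put $I_u=\int e^{-|\theta-x|/\Lambda}f_u(\theta)\,d\theta$. By (B.1), the ratio $I_u/f_u(x)$ lies between two positive constants. Also by (B.1), for large $M$ the region $|\theta-x|\le M/2$ contributes at least $(1-\epsilon)I_u$.

Enlarge $M$ so that the likelihood is at least $1-\epsilon$ on this region whenever $x$ agrees with day $u$. The normalizing constant on such a day is at most $1-\kappa'$. Hence $I_{u+1}\ge e^\gamma I_u$, and iteration proves the lemma. ∎

**Lemma 6.** *There is $B>1$ such that, if day $u$ is not null and $t>u$, then*

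$$f_t(-\infty,a_u-B^{t-u}+b]\le\kappa/2,\qquad a_t\ge a_u-B^{t-u}.$$

*The mirror statement holds if day $u$ is not perfect. Both hold for $u=0$, with $a_0=0$. Moreover, for all $0\le u<t$,*

$$H_t(a_t)\le C(t-u)+C\log(2+|a_t-a_u|).\tag{B.4}$$

*Proof.* Put $\nu=\min(1,\alpha-1)/2$ and

$$U_i=1+\int(a_u-\theta)_+^\nu f_i(\theta)\,d\theta.$$

By (H1) and subadditivity of $y\mapsto y^\nu$, a transition increases this moment by at most $C$. So (B.3) gives $U_{u+1}\le C$. For $u=0$, this bound follows directly from (H1).

Now let $i>u$. By (2.4), $(a_u-a_i)_+^\nu\le CU_i$. If day $i$ is not null, (B.3) bounds the posterior moment by $(a_u-a_i)_+^\nu+C$. If it is null, then $p_i\le f_i/\kappa'$. In either case $U_{i+1}\le CU_i$, so $U_t\le C^{t-u}$. Markov's inequality gives the first assertion for large $B$, and (2.4) gives the second.

For (B.4), we may suppose by symmetry that day $u$ is not null or that $u=0$. Then the interval $(a_u-B^{t-u}+b,\,a_t+b]$ has $f_t$-mass at least $\kappa/2$. Its length is at most $d=B^{t-u}+|a_t-a_u|$. By (B.1), $f_t(a_t)\ge(1+d)^{-\alpha-1}/C$. ∎

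Set $J_0=Z_0=0$ and $H_0^*=0$, and define

$$H_t^*=H_t(\theta_t^*),\qquad D_{s,t}=M+2+\sum_{u=s}^t(|J_u|+Z_u).$$

Since these last quantities are at least 2, we have $D_{s,t}\le D_{s,u}D_{u,t}$ for $s\le u\le t$.

**Lemma 7.** *There is $C_1$ such that, for $0\le s<t$,*

$$H_t^*\le\max\{H_s^*-\gamma(t-s),\ C_1(t-s)\}+C_1\log D_{s,t}.\tag{B.5}$$

*Moreover, for $1\le s<t$,*

$$\gamma(t-s)>H_s^*+C_1\log D_{s,t}\quad\Longrightarrow\quad|e_t|\le B^{t-s}+4D_{s,t}.\tag{B.6}$$

*Proof.* For $s=0$, (B.5) follows from $|a_t|\le B^t$, (B.4) and (B.1). Let $s\ge1$, and write $x=\theta_s^*$ and $D=D_{s,t}$. Then $|\theta_u^*-x|+Z_u\le D-M$ for $s\le u\le t$. Call a day $u\in[s,t)$ a *visit* if $|a_u-x|\le D$. By (2.5), $x$ agrees with every day in $[s,t)$ that is not a visit.

If there is at most one visit, apply (B.2) to it and Lemma 5 to the stretches on either side. This gives $H_t(x)\le H_s^*-\gamma(t-s)+C\log D$.

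If there are at least two visits, apply (B.4) to the last two, $u<u'$. This gives $H_{u'}(x)\le C(t-s)+C\log D$. By (B.2) and Lemma 5, a bound of the same form holds for $H_t(x)$.

In both cases, moving from $x$ to $\theta_t^*$ costs at most $C\log D$. This proves (B.5).

For (B.6), suppose that $a_t<x-3D-B^{t-s}$. By Lemma 6, every day $u\in[s,t)$ that is not null has $a_u<x-3D$, and it is therefore perfect. By (2.5), every null day in this range has $a_u\ge x-D$. Thus the point $x-2D$ agrees with all of days $s,\dots,t-1$. Lemma 5 and (B.1) give

$$0\le H_t(x-2D)\le H_s^*+C\log D-\gamma(t-s).$$

This contradicts the hypothesis if $C_1$ is large. The mirror argument excludes $a_t>x+3D+B^{t-s}$. Since $|\theta_t^*-x|\le D$, (B.6) follows. ∎

### B.3. Proof of Theorem 3

Put $\epsilon=\gamma/(4C_1)$ and $\gamma_0=\epsilon/8$. Fix $t$ and $r\ge1$, and write $W=W_t(r)\ge0$. Let $N=\lceil C_2(r+W)\rceil$, with $C_2$ to be chosen. Divide time into blocks going backward, by setting

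$$t_j=\max(t-jN,0),\qquad D_j=D_{t_j,t_{j-1}}.$$

Each $\log D_j$ is at most $r+\log(M+N+3)$ plus the sum of $\xi_u1\{\xi_u>r\}$ over the days $u\ge1$ in $[t_j,t_{j-1}]$. Each day belongs to at most two blocks. By the definition of $W$, for every $j\ge1$,

$$\sum_{i=1}^j\log D_i\le j\{r+\log(M+N+3)\}+2\{W+\gamma_0(jN+1)\}\le\epsilon jN.\tag{B.7}$$

The last inequality holds once $C_2$ is large in terms of $M$ and $\epsilon$ alone.

Fix an integer $m$ with $C_1+\gamma(m+1)/4<\gamma m$. If $t\le mN$, Lemma 6 gives $|a_t|\le B^{mN}$, and (B.7) gives $|\theta_t^*|\le D_{0,t}\le e^{\epsilon mN}$.

If $t>mN$, apply (B.5) to blocks $m+1,m+2,\dots$ in turn. Stop at the first block $j$ for which the second term attains the maximum. This happens at the latest in the block that starts at time zero, so blocks $m+1,\dots,j-1$ have full length. Using (B.7),

$$\begin{aligned}H_{t_m}^*+C_1\log D_{t_m,t}&\le C_1N-\gamma N(j-m-1)+C_1\sum_{i=1}^j\log D_i\\&\le C_1N+\gamma(m+1)N/4<\gamma mN.\end{aligned}$$

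Now (B.6) applies with $s=t_m$. In both cases, therefore,

$$|e_t|\le B^{mN}+4e^{\epsilon mN}.$$

This proves (3.3).

Suppose that $(J_t,Z_t)$ is stationary and ergodic with $E\xi_1<\infty$. Choose $r$ with $E[\xi_11\{\xi_1>r\}]<\gamma_0$. For a two-sided version of the sequence, every $W_t(r)$ is stochastically smaller than

$$\sup_{j\ge0}\sum_{u=-j+1}^0\bigl(\xi_u1\{\xi_u>r\}-\gamma_0\bigr).$$

This is finite almost surely by the ergodic theorem, so $(e_t)$ is bounded in probability.

Finally, suppose that the pairs are i.i.d. with all moments finite. Then $\xi_1$ has all exponential moments. Given $n$, dominated convergence provides $r$ such that

$$q=E\exp\bigl\{Cn(\xi_11\{\xi_1>r\}-\gamma_0)\bigr\}<1,$$

where $C$ is the constant in (3.3). Bounding the exponential of a maximum by the sum of the exponentials gives $E(1+|e_t|)^n\le e^{Cnr}/(1-q)$. ∎

### B.4. Proof of Theorem 4

By Khinchine's representation of unimodal laws [Feller (1971), Section V.9], we may write $J_u=j_0+V_uU_u$. Here $j_0$ is a mode, the $V_u$ are i.i.d., and the $U_u$ are i.i.d. uniform on $(0,1)$ and independent of the $V_u$. Necessarily $E\log(1+|V_1|)=\infty$.

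Fix $u\le t$, and condition on all sources of randomness except $U_u$. The answers before day $u$ are then fixed, so $\hat\theta_t$ takes at most $2^{K(t-u+1)}$ values. Meanwhile, $\theta_t^*$ is uniform on an interval of length $|V_u|$. Hence, for $y>0$,

$$\Pr\bigl(|\hat\theta_t-\theta_t^*|\le y\bigm|V_1,\dots,V_t\bigr)\le\min\Bigl\{1,\ \min_{u\le t}\frac{2y\,2^{K(t-u+1)}}{|V_u|}\Bigr\}.$$

The inner minimum has the law of $\min_{j\le t}2y\,2^{Kj}/|V_j|$. Since $\sum_j\Pr(|V_j|>2^{(K+1)j})=\infty$, the second Borel–Cantelli lemma shows that this tends to zero almost surely. Bounded convergence completes the proof. ∎
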